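# Optimal Query Complexity of Maximum Entropy Manifold Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy manifold exploration asks for the most diverse distribution on the manifold learned by a pre-trained diffusion model. Existing guarantees establish convergence to the uniform distribution, but do not bound the number of score evaluations. We determine the exact exponential trade-off between score queries and entropy. Consider a $k$-dimensional manifold in the unit ball of $\mathbb R^d$ with reach at least $\rho/\sqrt2$ and maximum entropy $h$, where $\rho\in(0,1)$ is fixed and $(k+1)\log d\ll h\ll d$. The largest fraction of $h$ that can be guaranteed with $e^{qh}$ queries is

$$\min\Big\{1,\ \big(\rho+\sqrt{(1-\rho^2)q}\,\big)^2\Big\}.$$

In particular, uniform sampling costs $\mathrm{vol}^{(1-\rho)/(1+\rho)+o(1)}$ queries. This is exponential in the entropy, polynomially smaller than the cost of listing the manifold, and independent of how rare the rarest regions are. A particle filter guided by the score attains the whole curve. Its analysis rests on a new inequality between the maximum and the average likelihood in Gaussian noise.

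## 1. Introduction

A generative model used for discovery should produce valid designs that its training data make unlikely. De Santi et al. (2025) formalized this goal as entropy maximization over the support of a pre-trained diffusion model. They observed that the score is the negative gradient of the first variation of entropy, and turned this into a mirror descent method, S-MEME. Their convergence theorems assume a fine-tuning oracle that is exact, or whose bias vanishes. Li et al. (2025) then showed that the stationary law of a tempered Langevin diffusion becomes uniform on the manifold as the noise level vanishes. They left its general convergence rate open.

Neither result says what it costs to reach a region that the model almost never samples. Reweighting samples costs the reciprocal of the mass of that region, which can be arbitrarily large. Listing the manifold costs at least its covering number. This leaves the basic question open:

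<p align="center"><i>How much entropy can be extracted from a pre-trained diffusion model with a given number of score evaluations?</i></p>

**Our approach.** We treat the score as an oracle and count its calls (Section 3). At a very low noise level, the score reveals the distance to the manifold and forgets the density. We use this distance to weight a population of Gaussian random walks (Section 4). An estimation inequality bounds from below the weight of the walks that lead to a uniform sample (Section 5). A particle filter (Section 6) can therefore lose those walks only if its total weight becomes large, and a large total weight itself certifies high entropy (Section 7). A construction with decoy components shows that no algorithm does better (Section 8).

**Our contributions.**

- The exact query–entropy trade-off for manifold exploration (Theorem 3.4).
- A sampler for the entropy maximizer, accurate in total variation, whose cost is sublinear in the volume. It needs no fine-tuning oracle, connectedness or mixing assumption (Theorem 7.1).
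- A matching lower bound against all adaptive randomized algorithms (Theorem 8.1).
- A dimension-free inequality relating maximum likelihood, mutual information and estimation error, valid for every compactly supported prior (Proposition 5.1).

## 2. Background and Notation

**General notation.** Balls $B(x,r)$ are open, logarithms are natural, and $a_+=\max(a,0)$. On a $k$-dimensional submanifold $\Omega\subset\mathbb R^d$, $\mathrm{vol}$ is Riemannian volume, or counting measure if $k=0$. Entropy $\mathcal H$ is taken relative to $\mathrm{vol}$. The *reach* of $\Omega$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\Omega$ has a unique nearest point in $\Omega$.

**Scores and denoisers.** For a distribution $p$, let $p_\sigma=p*N(0,\sigma^2I)$. Its score determines the denoiser

$$D_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)=\mathbb E[z\mid z+\sigma g=x],\qquad z\sim p,\quad g\sim N(0,I).$$

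**The Gaussian observation process.** For a compactly supported prior $\nu$, let $\mathbb P^\nu$ be the law under which $z\sim\nu$ and $y_t=tz+B_t$, with $B$ an independent Brownian motion. Then $y_t/t$ is a diffusion trajectory for $\nu$ at noise variance $1/t$. Put $\gamma_t=N(0,tI)$ and

$$L_t(v;y)=e^{\langle v,y\rangle-t|v|^2/2},\qquad M_t^A(y)=\max_{v\in A}L_t(v;y),\qquad S_t^\nu(y)=\int L_t(v;y)\,\nu(dv).$$

Under $\mathbb P^\nu$, the path up to time $t$ has density $S_t^\nu(y_t)$ relative to Wiener measure. Let $I^\nu(t)$ be the mutual information between $z$ and $y_t$, and let $m^\nu(t)=\mathbb E|z-\mathbb E[z\mid y_t]|^2$. The function $m^\nu$ is nonincreasing, and the I-MMSE formula (Guo et al., 2005) states that

$$I^\nu(t)=\frac12\int_0^t m^\nu(r)\,dr.\tag{1}$$

## 3. Problem Setting: Exploration with a Query Budget

Fix $\tau\in(0,1/\sqrt2)$ and put $\rho=\sqrt2\,\tau$.

**Assumption 3.1 (Geometry).** $\Omega$ is a compact smooth submanifold of the closed unit ball of $\mathbb R^d$, without boundary and possibly disconnected. It has dimension $0\le k<d$, reach at least $\tau$, and $h:=\log\mathrm{vol}(\Omega)\ge0$.

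The entropy maximizer is the uniform distribution $u$ on $\Omega$, and $\mathcal H(u)=h$.

**Assumption 3.2 (Pre-trained model).** The pre-trained distribution $p$ is supported on $\Omega$ and satisfies $p\ge wu$ for a known $w\in(0,1]$. A query $(x,\sigma)$ returns a vector within distance $\eta$ of $D_\sigma(x)$. The errors may be adversarial.

The constant $w$ may be arbitrarily small. The permitted score error is $\eta/\sigma^2$. As in Li et al. (2025), the error is controlled in the supremum norm, including at inputs that are atypical for $p_\sigma$. An inexact oracle does not return points exactly on $\Omega$, so we allow a small displacement when measuring entropy.

**Definition 3.3.** A random output $X$ *$\delta$-attains entropy $b$* if it can be coupled with a random $X^*\in\Omega$ such that $\mathcal H(X^*)\ge b$ and $\mathbb P(|X-X^*|>\delta)\le\delta$.

For asymptotic statements, consider any sequence of parameters with $d\to\infty$ and

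$$(k+1)\log d=o(h),\qquad h=o(d),\qquad 0<w\le e^{-2h},\qquad e^{-h/2}\le\eta\le d^{-21}.\tag{2}$$

In these statements an *instance* satisfies Assumptions 3.1 and 3.2 with log-volume in $[h,h+1]$. Let $\mathcal H^*(Q)$ be the supremum of those $b$ for which some algorithm, making at most $Q$ queries, $(1/d)$-attains entropy $b$ on every instance.

> **Theorem 3.4 (Query–entropy law).** Under (2), for every fixed $q>0$,
> $$\frac{\mathcal H^*(e^{qh})}{h}\longrightarrow\beta(q):=\min\Big\{1,\big(\rho+\sqrt{(1-\rho^2)q}\,\big)^2\Big\}.$$

The curve starts at $\beta(0)=\rho^2$ and reaches $1$ at

$$q^*=\frac{1-\rho}{1+\rho}.$$

For example, if $\rho=1/2$, a subexponential budget guarantees one quarter of the maximum entropy, and all of it costs the cube root of the volume.

## 4. A Principle for Exploration: Weight Certifies Entropy

Write $M_t=M_t^\Omega$ and $S_t=S_t^u$. The maximum entropy diffusion model is determined by the average likelihood $S_t$, which is not available. The maximum likelihood depends only on a distance:

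$$M_t(y)=\exp\Big(\frac t2\big(|x|^2-\operatorname{dist}(x,\Omega)^2\big)\Big),\qquad x=y/t.\tag{3}$$

We weight Brownian paths by $M_t$. The weight that a small set can carry is governed by

$$\psi(b,t)=b-\big(\sqrt b-\sqrt{t/2}\big)_+^2=\begin{cases}\sqrt{2bt}-t/2,&t\le2b,\\ b,&t\ge2b.\end{cases}$$

This function is nondecreasing in both arguments, homogeneous of degree one, and 1-Lipschitz in $b$.

**Lemma 4.1.** If $A$ lies in the closed unit ball and $|A|\le e^b$, then $\int M_t^A\,d\gamma_t\le e^{\psi(b,t)}$.

Thus a population whose weight greatly exceeds $e^{\psi(b,t)}$ is unlikely to have its projections concentrated on any fixed set of $e^b$ points. An algorithm can test this without estimating the density of its own output.

## 5. Maximum versus Average Likelihood

The complementary question is how much weight the paths of $\mathbb P^u$ carry. A lower bound on the total weight $\int M_t\,d\gamma_t$ does not suffice, because that weight could lie on other paths. We need the ratio $M_t/S_t$ along typical paths.

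> **Proposition 5.1.** Let $\nu$ be a probability measure on a compact set $A\subset\mathbb R^d$. For all $t,t'>0$,
> $$\mathbb E^\nu\log\frac{M_t^A(y_t)}{S_t^\nu(y_t)}\ \ge\ \psi\big(I^\nu(t'),\ m^\nu(t')\,t\big).$$

The proof builds on the area argument of Zadik (2026), which compares the maximum likelihood estimator with the Bayes estimator. Applied directly, that argument loses a factor of two in the leading term, which would change our exponent. We recover the factor by maximizing over distributions on $A$ while holding the penalty on their variance fixed.

The reach enters through a packing bound: a ball of radius below $\rho$ contains little volume. Hence the estimation error stays above roughly $\rho^2$ until nearly $h$ nats have been observed. This leads to a bound along whole paths.

**Lemma 5.2.** For every $\varepsilon\in(0,1)$ there is $C=C(\tau,\varepsilon)$ such that, for $n\ge\max(d,h,C)$, with $\mathbb P^u$-probability at least $1-n^{-3}$,

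$$\log\frac{M_t(y_t)}{S_t(y_t)}\ \ge\ j_t:=\psi(h,\rho^2t)-\varepsilon h-C(k+1)\log n\qquad\text{for all integers }t\ge1.$$

The number of particles will be set by the largest gap between the two curves. For $0\le b\le h$,

$$\sup_{t\ge0}\big[\psi(b,t)-\psi(h,\rho^2t)\big]\le\frac{(\sqrt b-\rho\sqrt h)_+^2}{1-\rho^2}.\tag{4}$$

## 6. Algorithm: A Particle Filter with an Entropy Certificate

Choose an integer $n\ge\max(d,h)$, which also sets the accuracy, and put

$$T=n^{10},\qquad \xi=n^{-20},\qquad \sigma^2=\frac{n^{-80}}{1+\log(1/w)}.$$

We have not optimized these powers. The constant $w$ affects only $\sigma$. The algorithm uses two subroutines.

- $\mathrm{Probe}(x)$ queries the oracle at $(x',\sigma)$, where $x'$ is uniform in $x+[-\xi/(4n),\xi/(4n)]^d$.
- $\mathrm{Dist}(x)$ returns the median of $|x-\mathrm{Probe}(x)|$ over $n^3$ independent calls.

**Lemma 6.1.** Let $n$ be large enough in terms of $\tau$, let $\eta\le n^{-21}$, and let $|x|\le n^2$. With probability at least $1-n^{-3}$, the point $\hat v=\mathrm{Probe}(x)$ satisfies

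$$\operatorname{dist}(\hat v,\Omega)\le\xi,\qquad \big||x-\hat v|-\operatorname{dist}(x,\Omega)\big|\le\xi.$$

With probability at least $1-e^{-n^3/4}$, $\mathrm{Dist}(x)$ is within $\xi$ of $\operatorname{dist}(x,\Omega)$.

**Algorithm 1.** *Input:* a number of particles $K$ and a target $b\in[0,\infty]$.

1. Set $y_i=0$ and $V_i=1$ for $i\le K$, and $Z_0=1$. Put $\theta_t=n^{13}e^{\psi(b,t)}$, with $\theta_t=\infty$ if $b=\infty$.
2. For $t=1,\dots,T$:
   1. *Move.* Add an independent $N(0,I)$ vector to each $y_i$, and put $x_i=y_i/t$.
   2. *Weight.* Set $V_i'=\exp\big(\frac t2(|x_i|^2-\mathrm{Dist}(x_i)^2)\big)$, $a_i=V_i'/V_i$, and $Z_t=Z_{t-1}K^{-1}\sum_i a_i$.
   3. *Finish.* If $t=T$, draw $i$ with probability proportional to $a_i$ and return $x_i$.
   4. *Stop early.* If $Z_t>\theta_t$, draw $i$ in the same way and return $\mathrm{Probe}(x_i)$.
   5. *Resample.* Draw $K$ pairs $(y_i,V_i')$ independently, with probabilities proportional to $a_i$. These become the new pairs $(y_i,V_i)$.

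The algorithm makes at most $Kn^{14}$ queries and $K\,\mathrm{poly}(n)$ other operations.

## 7. Exploration Guarantees

The following bounds are non-asymptotic and do not require (2). For each $\varepsilon\in(0,1)$ there are constants $C$ and $n_0$, depending only on $\tau$ and $\varepsilon$, for which both theorems hold whenever

$$n\ge\max(d,h,n_0),\qquad \eta\le n^{-21},\qquad K\le e^{n^2}.$$

> **Theorem 7.1 (Sampling the maximizer).** Run Algorithm 1 with $b=\infty$ and
> $$K\ge n^{C(k+1)}\,\mathrm{vol}(\Omega)^{q^*+\varepsilon}.$$
> The law of its output is within $n^{-2}$ in total variation of $u*N(0,n^{-10}I)$. In particular, the output $(1/n)$-attains the maximum entropy $h$. Moreover, with probability at least $1-1/n$, the number $(2\pi/T)^{k/2}Z_T$ equals $\mathrm{vol}(\Omega)$ up to relative error $1/n$.

The output is therefore nearly that of the ideal maximum entropy diffusion model, stopped at a tiny noise level.

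The case $k=0$ is of independent interest. Given $N$ hidden points in the unit ball at mutual distance at least a fixed $\Delta<\sqrt2$, one can sample them almost uniformly and estimate $N$ using

$$N^{(\sqrt2-\Delta)/(\sqrt2+\Delta)+\varepsilon}\,\mathrm{poly}(n)$$

nearest-neighbor queries.

> **Theorem 7.2 (Exploration on a budget).** Let $0\le b\le h$ and
> $$K\ge n^{C(k+1)}\exp\Big(\frac{(\sqrt b-\rho\sqrt h)_+^2}{1-\rho^2}+\varepsilon h\Big).$$
> The output of Algorithm 1 $(1/n)$-attains entropy $b-C(k+1)\log n$.

## 8. A Matching Lower Bound

> **Theorem 8.1.** Assume (2). Fix $0\le q<q^*$ and $\bar\beta\in(\beta(q),1)$. For every adaptive randomized algorithm making at most $e^{qh}$ queries, there is an instance $\Omega=\Omega_{\rm dec}\sqcup\Omega_{\rm hid}$, on which $p$ has a smooth positive density, such that
> $$\mathrm{vol}(\Omega_{\rm dec})=e^{\bar\beta h+o(h)},\qquad \mathbb P\big(\operatorname{dist}(X,\Omega_{\rm hid})\le1/2\big)=o(1).$$
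> Consequently, the output $X$ cannot $(1/d)$-attain entropy above $\bar\beta h+o(h)$.

Below the exponent $q^*$, the algorithm misses a region containing almost all the volume. Computation between queries is unrestricted, so the bound also covers training a new model from score evaluations. De Santi et al. (2025, Section 5) show that one exact fine-tuning step yields the entropy maximizer. In the worst case, any black-box implementation of that step needs $\mathrm{vol}(\Omega)^{q^*-o(1)}$ queries.

*Proof of Theorem 3.4.* Apply Theorem 7.2 with $n=d$ and $b=\beta(q-2\varepsilon)h$. It uses $e^{(q-\varepsilon+o(1))h}$ queries and attains $b-o(h)$. Letting $\varepsilon\downarrow0$ gives $\liminf\mathcal H^*(e^{qh})/h\ge\beta(q)$. For $q<q^*$, the reverse inequality follows from Theorem 8.1 as $\bar\beta\downarrow\beta(q)$. For $q\ge q^*$, it follows from $\mathcal H^*\le h+1$. ∎

## 9. Related Work

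**Exploration with diffusion models.** The objective is due to De Santi et al. (2025). The idea that low-noise scores encode geometry, and that tempering then yields the uniform law, is developed by Li et al. (2025). Skreta et al. (2025) use particle methods to temper diffusion models, and P. Li et al. (2026) combine tempering with a shifted noise level. Braun et al. (2026) use resampling to maximize entropy on constraint manifolds, with a mean-field guarantee. To our knowledge, none of these works determines the query complexity.

**Complexity of diffusion sampling.** Xun and Price (2026) prove score query lower bounds, also using random codebooks, for sampling the pre-trained law itself. Moitra et al. (2026) prove computational hardness of steering with certain quadratic rewards. We study the entropy objective and obtain matching exponents.

**Proximity queries.** Har-Peled et al. (2016) and Black and So (2026) reconstruct $N$ Euclidean points with $N2^{O(d)}$ nearest-neighbor queries. Black et al. (2026) give a quasipolynomial bound on the hypercube. Reconstruction needs at least $N$ such queries, whereas sampling and counting separated points are sublinear by Theorem 7.1. Our queries may leave the unit ball, unlike those in Black and So's lower bound for the ball. Barvinok and Samorodnitsky (2001) use distances from random points to obtain coarse estimates of cardinality.

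**Gaussian geometry and estimation.** The integral $\int M_t\,d\gamma_t$ is the Gaussian Shtarkov integral, or Wills functional; see Mourtada (2025). Area identities for Gaussian width are due to Pathak and Zhivotovskiy (2026) and Zadik (2026). The observation process is a form of stochastic localization (Eldan, 2013). The particle filter and its unbiasedness are classical (Del Moral, 2004). Our additions are Proposition 5.1, its pathwise consequence, and the stopping certificate.

## 10. Conclusion

In the regime (2), the worst-case cost of exploration is determined by the volume and the ratio of reach to radius. The imbalance of the pre-trained density only sets the noise level at which the score is evaluated.

The result has three limits. First, the algorithm needs denoiser accuracy on inputs much noisier than the nominal noise level, which ordinary score matching does not guarantee. Second, the factor $n^{C(k+1)}$ is negligible only when the entropy dominates the intrinsic dimension. Third, the hard instances are disconnected. Our upper bounds apply to connected manifolds, but we do not determine whether those admit a smaller exponent.

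## Appendix A. Geometric Estimates

In Appendices A–D, $n\ge\max(d,h)$ is sufficiently large and $\Lambda=(k+1)\log n$. Constants depend only on $\tau$ and $\varepsilon$ and may change between occurrences. We use three published facts.

- **(F1)** Each point at distance less than $\tau$ from $\Omega$ is uniquely $z+a$, with $z\in\Omega$, $a$ normal at $z$, and $|a|<\tau$. Here $z$ is its nearest point, and $|\langle a,v-z\rangle|\le|a||v-z|^2/(2\tau)$ for all $v\in\Omega$ (Federer, 1959, Theorem 4.8).
- **(F2)** The second fundamental form has norm at most $1/\tau$. For $z\in\Omega$ and $r\le\tau/4$, we have $\mathrm{vol}(\Omega\cap B(z,r))\ge(1-r^2/(4\tau^2))^{k/2}\omega_kr^k$, where $\omega_k$ is the volume of the unit $k$-ball (Niyogi et al., 2008, Proposition 6.1 and Lemma 5.3).
- **(F3)** Points of $\Omega$ at Euclidean distance $r<2\tau$ have geodesic distance at most $2\tau\arcsin(r/(2\tau))$ (Boissonnat et al., 2019, Theorem 1).

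**Lemma A.1.**

(a) For $z\in\Omega$ and $r\le\tau/4$, $\mathrm{vol}(\Omega\cap B(z,r))\ge(r/(2n))^k$. Every $r$-separated subset of $\Omega$ has at most $e^h(4n/r)^k$ points.

(b) For $z\in\Omega$, $\mathrm{vol}(\Omega\cap B(z,2\tau))\le C^{k+1}$.

(c) For $x\in\mathbb R^d$ and $r<\rho$, $u(B(x,r))\le C^{k+1}e^{-h}/(1-r^2/\rho^2)$.

*Proof.* Part (a) follows from (F2), the bound $\omega_k\ge n^{-k}$, and disjointness of the balls of radius $r/2$.

For (b), (F3) places the set inside a geodesic ball of radius $\pi\tau$. This settles $k\le1$. For $k\ge2$, the Gauss equation and (F2) bound sectional curvatures below by $-2/\tau^2$. Bishop's comparison bounds the volume by

$$\omega_k(\pi\tau)^k\Big(\frac{\sinh(\sqrt2\pi)}{\sqrt2\pi}\Big)^{k-1}\le C^{k+1}.$$

For (c), take a maximal $2\tau$-separated subset $z_1,\dots,z_N$ of $\Omega\cap B(x,r)$. Then

$$2N(N-1)\rho^2\le\sum_{i,j}|z_i-z_j|^2\le2N\sum_i|z_i-x|^2\le2N^2r^2,$$

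so $N\le(1-r^2/\rho^2)^{-1}$. The balls $B(z_i,2\tau)$ cover $\Omega\cap B(x,r)$, and (b) applies. ∎

**Lemma A.2.** With $c_T=e^h(T/(2\pi))^{k/2}$, we have $\int|M_T/c_T-S_T|\,d\gamma_T=O(n^{-3})$.

*Proof.* Put $s=n^{-5}$ and $R=ns$. In the variable $x=y/T$, the measure $S_T\gamma_T$ becomes $u*N(0,s^2I)$; call its density $f$. The measure $M_T\gamma_T/c_T$ has density

$$\lambda(x)=e^{-h}(2\pi s^2)^{-(d-k)/2}e^{-\operatorname{dist}(x,\Omega)^2/(2s^2)}.$$

Let $\mathcal T$ be the tube of radius $R$ around $\Omega$. The normal coordinates $x=z+a$ have Jacobian $1+O(kR)=1+O(n^{-3})$ by (F2). Since $d\le n$, the Gaussian tail beyond $R$ has mass at most $e^{-cn^2}$. Hence $\int_{\mathcal T}\lambda=1+O(n^{-3})$.

For $x\notin\mathcal T$, its nearest point $v$ in a maximal $s$-separated subset of $\Omega$ satisfies $R\le|x-v|\le\sqrt2\operatorname{dist}(x,\Omega)$. Summing over this subset and using Lemma A.1(a) gives

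$$\int_{\mathcal T^c}\lambda\le n^{Ck}2^{d/2}\,\mathbb P(\sqrt2|g|\ge n)\le e^{Cn\log n-cn^2}.$$

For $x=z+a\in\mathcal T$, (F1) gives $|x-v|^2\le|a|^2+(1+R/\tau)|v-z|^2$ for all $v\in\Omega$. Set $F(r)=e^{-(1+R/\tau)r^2/(2s^2)}$. By (F2) and the layer-cake formula,

$$\int_\Omega F(|v-z|)\,d\mathrm{vol}(v)\ge\Big(1-\frac{R^2}{4\tau^2}\Big)^{k/2}\int_{\mathbb R^k}\big(F(|v|)-F(R)\big)_+\,dv\ge(1-O(n^{-3}))(2\pi s^2)^{k/2}.$$

Thus $f\ge(1-O(n^{-3}))\lambda$ on $\mathcal T$. Since $\int f=1$, the three estimates imply $\|f-\lambda\|_1=O(n^{-3})$. ∎

## Appendix B. Proofs for Sections 4 and 5

### B.1. Lemma 4.1 and inequality (4)

For $\lambda\ge1$, Jensen's inequality gives

$$\int M_t^A\,d\gamma_t\le\Big(\sum_{v\in A}\int L_t(v;\cdot)^\lambda\,d\gamma_t\Big)^{1/\lambda}\le e^{b/\lambda+(\lambda-1)t/2}.$$

Taking $\lambda=\max(1,\sqrt{2b/t})$ proves Lemma 4.1.

For (4), put $a=\sqrt{t/2}$. If $a\le\sqrt b$, the difference equals $2a(\sqrt b-\rho\sqrt h)-(1-\rho^2)a^2$, which is at most the stated bound. For $a\ge\sqrt b$, the difference is nonincreasing in $a$. ∎

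### B.2. Proof of Proposition 5.1

Drop the superscript $\nu$, and call the left side $J(t)$. With $g\sim N(0,I)$ independent of $z$,

$$J(t)=I(t)+G(t),\qquad G(t)=\mathbb E\max_{v\in A}\Big[\sqrt t\langle g,v-z\rangle-\frac t2|v-z|^2\Big]\ge0.$$

If $t\ge t'$, then $J(t)\ge I(t')$, which suffices. Assume $t<t'$, and put $s_0=\sqrt t$, $s_1=\sqrt{t'}$, $f(s)=m(s^2)$ and $m_1=f(s_1)$.

**An interpolation with a fixed variance penalty.** For a probability measure $\mu$ on $A$, let $a_\mu$ be its mean and $V_\mu=\int|v-a_\mu|^2\,d\mu$. The possible pairs $(a_\mu,V_\mu)$ form a compact set. Define

$$\Gamma(s)=\mathbb E\max_\mu\Big[\langle g,a_\mu-z\rangle-\frac s2|a_\mu-z|^2-\frac{s_0}2V_\mu\Big].$$

At $s=s_0$ the bracket equals $\int[\langle g,v-z\rangle-\frac{s_0}2|v-z|^2]\,d\mu(v)$. Hence $G(t)=s_0\Gamma(s_0)$.

The terms of the bracket that depend on $\mu$ are

$$\langle g+sz,a_\mu\rangle-\frac s2|a_\mu|^2-\frac{s_0}2V_\mu.$$

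A maximizing mean can therefore be chosen as a measurable function of $g+sz$. It is an estimator of $z$, so its mean squared error is at least $f(s)$. For $s<s'$, inserting the maximizer for $s'$ into the problem for $s$ gives

$$\Gamma(s)\ge\Gamma(s')+\frac{s'-s}2f(s').$$

Passing to the limit in Riemann sums yields $\Gamma(s_0)\ge\Gamma(s_1)+\frac12\int_{s_0}^{s_1}f$.

**The endpoint.** At $s=s_1$, take $\mu$ to be the posterior of $z$ given $g+s_1z$. Given this observation, $z$ and a draw from $\mu$ have the same expected log-likelihood. Thus

$$\mathbb E\Big[\langle g,a_\mu-z\rangle-\frac{s_1}2\big(|a_\mu-z|^2+V_\mu\big)\Big]=0.$$

Since $\mathbb EV_\mu=m_1$, we get $\Gamma(s_1)\ge(s_1-s_0)m_1/2$. Together with (1), this gives

$$J(t)\ge\mathcal L(f)+\frac{s_0(s_1-s_0)m_1}2,\qquad \mathcal L(f):=\int_0^{s_0}sf(s)\,ds+\frac{s_0}2\int_{s_0}^{s_1}f(s)\,ds.$$

**Rearrangement.** For every nonnegative nonincreasing $\chi$ on $[0,s_1]$,

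$$\mathcal L(\chi)\ge\frac{s_0}{s_1}\int_0^{s_1}s\chi(s)\,ds.$$

It suffices to check $\chi=\mathbf 1_{[0,a]}$ with $a\le s_1$. The left side is $a^2/2$ if $a\le s_0$, and $s_0a/2$ otherwise. Both are at least $s_0a^2/(2s_1)$.

Apply this to $\chi=f-m_1$. Using $\mathcal L(m_1)=m_1s_0s_1/2$ and $\int_0^{s_1}sf=I(t')$, we obtain

$$J(t)\ge s_0\Big(\frac{I(t')}{s_1}+\frac{m_1s_1}2\Big)-\frac{m_1t}2\ge\sqrt{2I(t')m_1t}-\frac{m_1t}2.$$

By (1), $m_1t\le m_1t'\le2I(t')$. The last expression is therefore $\psi(I(t'),m_1t)$. ∎

### B.3. Proof of Lemma 5.2

Put $\delta=\varepsilon/4$ and $r^2=(1-\delta)\rho^2$. By Lemma A.1(c),

$$\sup_xu(B(x,r))\le e^{-h_0},\qquad h_0=h-C(k+1).$$

Let $C_0$ be a sufficiently large constant. If $h_0<C_0\log n$, the lemma follows from $M_t\ge S_t$ by enlarging its constant. Assume $h_0\ge C_0\log n$. In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small by increasing $C_0$ and the lower bound on $n$.

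The properties of $\psi$ give $\psi(h_0,r^2t)\ge\psi(h,\rho^2t)-\delta h-C(k+1)$. It therefore suffices to prove that, with probability at least $1-n^{-3}$,

$$J_t:=\log\frac{M_t(y_t)}{S_t(y_t)}\ge\psi(h_0,r^2t)-3\delta h_0\qquad\text{for all integers }t\ge1.\tag{5}$$

**Concentration given $z$.** Let $\iota_t=\log(L_t(z;y_t)/S_t(y_t))\le J_t$. Write $\bar\iota_t(z)$ and $\bar J_t(z)$ for the conditional means given $z$. Conditionally on $z$,

$$e^{-\iota_t}=\int e^{\langle v-z,B_t\rangle-t|v-z|^2/2}\,u(dv)$$

is a positive martingale, so $\bar\iota_t(z)$ is nondecreasing in $t$. Jensen's inequality under the posterior at time $t$, together with $|v-z|\le2$, gives $\bar\iota_{t+1}(z)-\bar\iota_t(z)\le2$.

Put $t_1=\lceil2h_0/r^2\rceil\le n^2$. Both $\iota_t$ and $J_t$ are $2\sqrt t$-Lipschitz functions of $B_t/\sqrt t$. By Gaussian concentration, for each $z$ and each $t\le t_1$, each lies within $O(\sqrt{h_0\log n})=o(h_0)$ of its conditional mean, except with probability $2n^{-20}$.

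Let $t(z)$ be the first integer with $\bar\iota_t(z)\ge(1-\delta)h_0$, truncated at $t_1$. Then $\bar\iota_{t(z)}(z)\le(1-\delta)h_0+2$.

**Restricting the prior.** Let $E$ be any Borel set with $u(E)\ge n^{-10}$. Choose $E'\subset E$ with $u(E')\ge n^{-12}$ on which $t(z)$ has a constant value $t'$. Put $\nu=u(\cdot\mid E')$ and

$$\iota_t^\nu=\log\frac{L_t(z;y_t)}{S_t^\nu(y_t)}=\iota_t+\log\frac{S_t}{S_t^\nu}.$$

We have $S_t^\nu\le n^{12}S_t$ and $\mathbb E^\nu[S_t/S_t^\nu]=1$. Hence

$$\mathbb E^\nu\iota_t-12\log n\le I^\nu(t)\le\mathbb E^\nu\iota_t,\qquad \mathbb P^\nu(\iota_t^\nu>\iota_t+\log n)\le1/n.\tag{6}$$

By concentration, $\iota_{t'}^\nu\le(1-\delta/2)h_0$ with probability $1-o(1)$. The joint law of $(z,y_{t'})$ has density $e^{\iota_{t'}^\nu}$ relative to the product of its marginals. So every estimator $\hat z(y_{t'})$ satisfies

$$\mathbb P^\nu\big(|z-\hat z|<r,\ \iota_{t'}^\nu\le(1-\delta/2)h_0\big)\le e^{(1-\delta/2)h_0}\,n^{12}e^{-h_0}=o(1).$$

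It follows that $m^\nu(t')\ge(1-o(1))r^2$. By (1) and (6),

$$\frac{t'm^\nu(t')}2\le I^\nu(t')\le(1-\delta)h_0+2,$$

which forces $t'<t_1$. The threshold defining $t(z)$ is therefore reached on $E'$, and (6) gives $I^\nu(t')\ge(1-\delta-o(1))h_0$.

Since $\mathbb E^\nu\log(S_t^\nu/S_t)\ge0$, Proposition 5.1 and the homogeneity of $\psi$ now give, for every $t$,

$$\int\bar J_t\,d\nu\ge\mathbb E^\nu\log\frac{M_t}{S_t^\nu}\ge(1-\delta-o(1))\psi(h_0,r^2t)\ge\psi(h_0,r^2t)-2\delta h_0.$$

**Conclusion.** The set $E$ was arbitrary. Hence each of the sets

$$\{z:t(z)=t_1\},\qquad \{z:\bar J_t(z)<\psi(h_0,r^2t)-2\delta h_0\}\quad(1\le t\le t_1)$$

has $u$-measure below $n^{-10}$. A union bound and concentration establish (5) for $t\le t_1$, together with $\iota_{t_1}\ge(1-\delta-o(1))h_0$, except with probability $O(n^{-8})$.

Finally, the maximal inequality for $e^{-\iota_t}$ gives $\inf_{t\ge t_1}\iota_t\ge\iota_{t_1}-4\log n$, except with probability $n^{-4}$. Since $J_t\ge\iota_t$ and $\psi(h_0,\cdot)\le h_0$, this proves (5) for $t>t_1$. ∎

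## Appendix C. Proof of Lemma 6.1

Consider the convex functions

$$F_0(x)=\max_{v\in\Omega}\big(\langle x,v\rangle-|v|^2/2\big),\qquad F_\sigma(x)=\sigma^2\log\int e^{(\langle x,v\rangle-|v|^2/2)/\sigma^2}\,p(dv).$$

Their gradients are, respectively, the nearest-point map $\Pi$ (almost everywhere) and $D_\sigma$. Both have norm at most one.

Restrict the integral to a ball of radius $r=n^{-80}$ around a maximizer. For $|x|\le n^2+1$, Lemma A.1(a) gives

$$0\le F_0(x)-F_\sigma(x)\le r(n^2+2)+\sigma^2\big(\log(1/w)+h+k\log(2n/r)\big)\le\epsilon_0:=n^{-75}.$$

For a coordinate vector $e$ and $a>0$, compare difference quotients and use convexity. For almost every $x'$ with $|x'|+a\le n^2+1$, this gives

$$|\partial_eF_\sigma(x')-\partial_eF_0(x')|\le\partial_eF_0(x'+ae)-\partial_eF_0(x'-ae)+\epsilon_0/a.$$

Average over the cube used by Probe, whose half-width is $\ell=\xi/(4n)$. Since $|\partial_eF_0|\le1$, the difference on the right has mean at most $2a/\ell$. Choosing $a=\sqrt{\epsilon_0\ell}$ and summing over coordinates yields

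$$\mathbb E|D_\sigma(x')-\Pi(x')|\le3d\sqrt{\epsilon_0/\ell}\le n^{-3}\xi/4.$$

With probability at least $1-n^{-3}$, therefore, $|D_\sigma(x')-\Pi(x')|\le\xi/4$. This event depends only on $x'$ and not on the oracle's error. Since $\eta\le\xi/4$ and $|x-x'|\le\xi/4$, both claims about Probe follow from the triangle inequality. Hoeffding's inequality gives the claim about the median. ∎

## Appendix D. Proofs for Section 7

**Proof outline.** We first show that an early output is unlikely to lie near any fixed set of $e^b$ points. We then show that a run reaching time $T$ returns an almost uniform point. Both theorems follow from these two statements.

### D.1. The weighted population

For the analysis, continue the particle system to time $T$ even after an early stop. Let $\mathcal E_t$ be the event that, through time $t$, all Gaussian increments have norm at most $n^2$ and all calls to Dist are accurate to $\xi$. Each $x_i$ is an average of increments. Lemma 6.1 and $K\le e^{n^2}$ therefore give $\mathbb P(\mathcal E_T^c)\le n^{-3}$. On $\mathcal E_t$, equation (3) gives

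$$V_i'=(1+O(n^{-8}))M_t(y_i).\tag{7}$$

Let each particle carry its ancestral path. After the move at time $t$, assign particle $i$ the mass $\alpha_i=Z_{t-1}/(KV_i)$, and call the resulting measure on paths $\mu_t$. Then $Z_t=\sum_i\alpha_iV_i'$, and particle $i$ is selected with probability $\alpha_iV_i'/Z_t$.

After resampling, assign each copy of particle $i$ the mass $Z_t/(KV_i')$, and call this measure $\tilde\mu_t$. Its conditional mean is $\mu_t$, whatever the oracle has returned. Initially $\tilde\mu_0$ consists of $K$ masses $1/K$ at the origin. By induction, $\mathbb E\mu_t$ and $\mathbb E\tilde\mu_t$ both equal the law of the Gaussian random walk through time $t$.

### D.2. Early outputs are spread out

Let $A\subset\Omega$ be a fixed set with $|A|\le e^b$. Call $x$ *close to $A$* if

$$\operatorname{dist}(x,A)\le\operatorname{dist}(x,\Omega)+3\xi.$$

On $\mathcal E_t$, equations (3) and (7) give $V_i'\le2M_t^A(y_i)$ whenever $x_i$ is close to $A$. An early stop requires $Z_t>\theta_t$. By Lemma 4.1,

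$$\mathbb P(\text{early stop, selected }x_i\text{ close to }A)\le n^{-3}+\sum_{t<T}\frac{2\,\mathbb E\mu_t(M_t^A)}{\theta_t}\le3n^{-3}.\tag{8}$$

### D.3. Complete runs are uniform

Put $\kappa=n^{-16}$, and suppose that

$$K\ge\kappa^{-1}\max\Big\{1,\ 2\max_{t\le T}\theta_te^{-j_t}\Big\}.\tag{9}$$

Let $\mathcal R$ be the event of no early stop, and let $u_T=u*N(0,I/T)$. We claim that, uniformly over Borel sets $E$,

$$\big|\mathbb P(\mathcal R,\ X\in E)-\mathbb P(\mathcal R)\,u_T(E)\big|=O(n^{-3}).\tag{10}$$

Let $\mathcal G_t$ be the set of paths satisfying $M_r(y_r)\ge e^{j_r}S_r(y_r)$ for all integers $1\le r\le t$. Put $f(y)=\mathbf 1_E(y/T)$. Under the Gaussian random walk, define the martingale

$$\varphi_t=\mathbb E\big[S_T(y_T)f(y_T)\mathbf 1_{\mathcal G_T}\mid y_1,\dots,y_t\big].$$

Then $0\le\varphi_t\le S_t\mathbf 1_{\mathcal G_t}$. Lemma 5.2 gives $|\varphi_0-u_T(E)|\le n^{-3}$.

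The sequence

$$\varphi_0,\quad\mu_1(\varphi_1),\quad\tilde\mu_1(\varphi_1),\quad\mu_2(\varphi_2),\quad\dots,\quad\mu_T(\varphi_T)$$

is a martingale for the particle system. Stop it at $\mu_t(\varphi_t)$ for the first $t<T$ at which $Z_t>\theta_t$ or $\mathcal E_t$ fails. Before this stop, (7) and (9) show that every resampled particle satisfies

$$(\text{its mass})\cdot S_t\mathbf 1_{\mathcal G_t}\le\frac{2\theta_te^{-j_t}}K\le\kappa.\tag{11}$$

The bound $\kappa$ also holds at time zero.

A resampling step produces a sum of conditionally independent terms in $[0,\kappa]$. Its conditional variance is at most $\kappa\mu_t(\varphi_t)\le\kappa\mu_t(S_t)$.

For a move, use

$$\mathbb E[L_{t+1}(v)L_{t+1}(v')\mid y_t]=e^{\langle v,v'\rangle}L_t(v)L_t(v').$$

This implies $\mathbb E[S_{t+1}^2\mid y_t]\le eS_t^2$. By independence and (11), the conditional variance of a move is at most $e\kappa\tilde\mu_t(S_t)$.

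Both $\mu_t(S_t)$ and $\tilde\mu_t(S_t)$ have mean one. The stopped martingale therefore has variance at most $(1+e)T\kappa\le4n^{-6}$. Consequently,

$$\mathbb E\big[|\mu_T(\varphi_T)-\varphi_0|;\ \mathcal R\cap\mathcal E_T\big]\le2n^{-3}.$$

Unbiasedness, Lemma A.2 and Lemma 5.2 also give

$$\mathbb E\big|\mu_T(M_Tf)/c_T-\mu_T(\varphi_T)\big|\le\int|M_T/c_T-S_T|\,d\gamma_T+\mathbb P^u(\mathcal G_T^c)=O(n^{-3}).$$

Combining these estimates,

$$\mathbb E\big[|\mu_T(M_Tf)/c_T-u_T(E)|;\ \mathcal R\cap\mathcal E_T\big]=O(n^{-3}).\tag{12}$$

By (7), the final selection lies in $E$ with conditional probability $\mu_T(M_Tf)/\mu_T(M_T)+O(n^{-8})$. For $0\le a\le a'$ with $a'>0$, we have $|a/a'-a|\le|a'-1|$. Applying (12) to $E$ and to $\mathbb R^d$ proves (10).

### D.4. Proof of Theorem 7.1

Let $\mathcal N$ be a maximal $\xi$-separated subset of $\Omega$. By Lemma A.1(a), $b_0:=\log|\mathcal N|\le h+C\Lambda$.

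Run the algorithm with target $b_0$. Since $\psi(b_0,t)\le\psi(h,t)+C\Lambda$, inequality (4) with $b=h$ shows that the assumed bound on $K$ implies (9). Every point of $\mathbb R^d$ is close to $\mathcal N$, so (8) gives $\mathbb P(\mathcal R^c)\le3n^{-3}$.

On $\mathcal R$, this run agrees with the run with $b=\infty$. Equation (10) proves the total variation bound. The entropy claim follows because a draw from $u_T$ can be coupled to lie within $n^{-4}$ of a draw from $u$, except with probability $e^{-cn^2}$. The volume estimate follows from (7), equation (12) with $E=\mathbb R^d$, and Markov's inequality. ∎

### D.5. Proof of Theorem 7.2

Inequality (4) again gives (9). Let $Y$ be a point of $\mathcal N$ nearest to $X$. Given $Y$, let $X^*$ be uniform on $\Omega\cap B(Y,\xi/2)$. Lemma 6.1 for early outputs, and (10) for complete runs, show that

$$\mathbb P(|X-X^*|>1/n)=O(n^{-3}).$$

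The balls $B(v,\xi/2)$ for $v\in\mathcal N$ are disjoint. By Lemma A.1(a),

$$\mathcal H(X^*)\ge H(Y)-C\Lambda,$$

where $H$ is Shannon entropy.

Put $b'=b-C_1\Lambda$ for a large constant $C_1$. If $b'\le0$, we are done. Otherwise let

$$A=\{v\in\mathcal N:\mathbb P(Y=v)\ge e^{-b'}\},\qquad |A|\le e^{b'}.$$

After an early stop with a successful final probe, $|X-Y|\le2\xi$. In that case $Y\in A$ implies that the selected $x_i$ is close to $A$. By (8), $\mathbb P(\mathcal R^c,\ Y\in A)=O(n^{-3})$.

For complete runs, (10) and Lemma A.1(b) give

$$\mathbb P(\mathcal R,\ Y\in A)\le\sum_{v\in A}u(B(v,2\tau))+O(n^{-3})\le C^{k+1}e^{b'-h}+O(n^{-3})=O(n^{-3}).$$

Thus $H(Y)\ge(1-O(n^{-3}))b'\ge b'-1$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 8.1

Choose $q_1>q$ and $\rho_1\in(\rho,1)$ close enough to $q$ and $\rho$ that

$$q_1<\frac{1-\rho_1}{1+\rho_1},\qquad \beta_1:=\Big(\rho_1+\sqrt{(1-\rho_1^2)q_1}\Big)^2<\bar\beta.$$

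Fix $\beta_2\in(\beta_1,\bar\beta)$ and put $a_*=\sqrt{2\beta_2h/d}=o(1)$.

**The manifold.** For a unit vector $e$ and a $(k+1)$-dimensional subspace $E\perp e$, let

$$\Sigma(e,E)=\{(e+f)/\sqrt2:\ f\in E,\ |f|=1\}.$$

This is a $k$-sphere of radius $1/\sqrt2$ inside the unit sphere.

Let $\Omega_{\rm dec}$ be the union of $N_D=\lceil e^{\bar\beta h}\rceil$ independent uniformly rotated copies of this sphere. Mark a point on the original copy. Its images $v_1,\dots,v_{N_D}$ are independent uniform unit vectors.

Fix a unit vector $c$, and take independent uniformly rotated copies $\Sigma_1,\dots,\Sigma_{N_H}$ inside $c^\perp$. With $U$ an independent Haar orthogonal matrix, set

$$\Omega_0=\sqrt{1-\rho_1^2}\,c+\rho_1\bigcup_j\Sigma_j,\qquad \Omega_{\rm hid}=U\Omega_0.$$

Each sphere in the construction has volume $e^{o(h)}$. We can therefore choose $N_H=e^{h+o(h)}$ so that the total log-volume lies in $[h,h+1]$.

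**Reach.** Consider a fixed subspace and a uniformly random subspace, each of dimension at most $k+3$, in ambient dimension at least $d-1$. By $1/4$-nets and concentration on the sphere, the largest inner product between their unit vectors exceeds $a$ with probability at most

$$2\cdot9^{2(k+3)}e^{-(d-1)a^2/8}.$$

Take $a=C\sqrt{h/d}=o(1)$ and a union bound over all pairs of spheres. With probability $1-o(1)$, two hidden spheres are at distance at least $\rho_1\sqrt{2-2a}$, and all other pairs are at distance at least $\sqrt{2-2a}$. Both distances exceed $2\tau$. Each sphere has radius greater than $\tau$, so the union has reach at least $\tau$.

**The decoys cover every direction.** For a fixed unit vector $x$, represent $v_i$ as a normalized Gaussian. The Gaussian lower tail bound and $h=o(d)$ give

$$\mathbb P(\langle x,v_i\rangle\ge a_*+2/d)\ge e^{-\beta_2h-o(h)}.$$

The probability that all $N_D$ marked points fail this test is at most $\exp(-e^{(\bar\beta-\beta_2)h-o(h)})$. The unit sphere has a $(1/d)$-net of size at most $(3d)^d=\exp(e^{o(h)})$. Hence, with probability $1-o(1)$,

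$$\max_i\langle x,v_i\rangle\ge a_*+1/d\qquad\text{for every unit vector }x.\tag{13}$$

Fix $\Omega_{\rm dec}$ and $\Omega_0$ so that (13) holds and the separation above holds with probability $1-o(1)$ over $U$. From now on, $U$ is the only random part of the instance.

**Few directions reveal the hidden part.** Call $x\ne0$ *revealing* if

$$\max_{v\in\Omega_{\rm hid}}\langle x,v\rangle\ge a_*|x|.$$

For fixed $x$, the vector $U^{-1}x/|x|$ is distributed as $g/|g|$. Let $P_j$ be the orthogonal projection onto the $(k+2)$-dimensional span of $\Sigma_j$, and put $Y=\max_j|P_jg|$. Then

$$\max_{v\in\Omega_0}\langle g,v\rangle\le W:=\sqrt{1-\rho_1^2}\,\langle g,c\rangle+\rho_1Y,$$

and the two summands are independent.

Put $\vartheta=\sqrt{2\log N_H}=(1+o(1))\sqrt{2h}$. Gaussian concentration gives

$$\mathbb Ee^{\vartheta Y}\le N_He^{\vartheta\sqrt{k+2}+\vartheta^2/2}=e^{\vartheta(\vartheta+\sqrt{k+2})}.$$

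By Jensen's inequality, $\mathbb Ee^{sY}\le e^{s(\vartheta+\sqrt{k+2})}$ for $0\le s\le\vartheta$. Take $\lambda=\sqrt{2q_1h/(1-\rho_1^2)}$. The bound on $q_1$ ensures that $\lambda\rho_1\le\vartheta$ eventually. Chernoff's inequality then gives

$$\mathbb P\Big(W\ge\rho_1(\vartheta+\sqrt{k+2})+\lambda(1-\rho_1^2)\Big)\le e^{-q_1h}.$$

The threshold equals $(1+o(1))\sqrt{2\beta_1h}$. For each fixed $\delta>0$, we also have $\mathbb P(|g|<(1-\delta)\sqrt d)\le e^{-c_\delta d}$. Since $\beta_1<\beta_2$ and $h=o(d)$, every fixed $x$ satisfies

$$\mathbb P_U(x\text{ is revealing})\le2e^{-q_1h}.\tag{14}$$

**The model and its oracle.** Let $p_D$ be the average of $N_D$ smooth probability densities, the $i$-th supported in $\Omega_{\rm dec}\cap B(v_i,1/d)$. Set

$$p=(1-e^{-2h})p_D+e^{-2h}u.$$

Then $p\ge wu$. The conditional law $p^0=p(\cdot\mid\Omega_{\rm dec})$ does not depend on $U$.

All points of $\Omega$ have norm one, so the posterior at $(x,\sigma)$ is proportional to $e^{\langle x,v\rangle/\sigma^2}p(dv)$. Suppose $x$ is not revealing; this includes $x=0$. By (13), there is an $i$ for which $\langle x,v\rangle$ is at least as large everywhere on $B(v_i,1/d)$ as anywhere on $\Omega_{\rm hid}$. For every $\sigma$, the posterior mass of $\Omega_{\rm hid}$ is therefore at most

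$$2N_De^{-2h}\le2e^{-h}.$$

The denoisers of $p$ and $p^0$ at $x$ thus differ by at most $4e^{-h}\le\eta$.

Define the oracle to return the denoiser of $p$ at revealing points and the denoiser of $p^0$ elsewhere. It satisfies Assumption 3.2.

**Conclusion.** Run the algorithm against the denoiser of $p^0$. Its queries and its output are independent of $U$. By (14), the probability that any of them is revealing is at most

$$2(e^{qh}+1)e^{-q_1h}=o(1).$$

Outside this event, the run against the actual oracle, with the same internal randomness, is identical. Every point within distance $1/2$ of $\Omega_{\rm hid}$ is revealing, because $a_*=o(1)$. Averaging over $U$ gives a valid instance on which

$$\mathbb P\big(\operatorname{dist}(X,\Omega_{\rm hid})\le1/2\big)=o(1).$$

Any $X^*$ as in Definition 3.3 with $\delta=1/d$ therefore lies in $\Omega_{\rm hid}$ with probability $\alpha=o(1)$. Splitting its entropy between the two parts gives

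$$\mathcal H(X^*)\le\log2+(1-\alpha)\log\mathrm{vol}(\Omega_{\rm dec})+\alpha(h+1)=\bar\beta h+o(h).\qquad∎$$
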